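# The Cost of Ignoring Output Correlations in Thompson Sampling for Finite-Horizon MDPs with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning often fits a separate Gaussian process (GP) to each output, even when rewards and state coordinates are correlated. We ask what this costs Thompson sampling. In a deterministic Markov decision process with a coregionalized GP prior, the separate and joint models have identical posterior means and marginal variances. We show that their regrets nevertheless grow at different rates. For smooth kernels and a fixed horizon $H$, joint sampling has Bayesian regret polylogarithmic in the number of episodes $K$. If the output correlation matrix is nonsingular with largest eigenvalue $\kappa$, independent sampling has regret $\tilde O(K^{1-1/\kappa})$. For every such matrix, a fixed RBF prior attains this exponent. Inflating the variances by $\kappa$, and by no less, restores polylogarithmic regret. If the matrix has rank deficiency $\rho\ge1$, a second obstruction appears that no constant inflation removes. The regret can then be of order $K^{1-2/(\rho(H-1))}$, and this exponent is also sharp for large $H$. We assume no smoothness of the value functions.

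## 1 Introduction

An agent that learns a model of its environment predicts several quantities at once: the reward and each coordinate of the next state. It can model them jointly, or give each its own regression. The second option is simpler and more common. How much does the agent lose by taking it?

Bayrooti, Vakili, Prorok and Ek (2025) study the first option. Their algorithm, RL-GPS, runs Thompson sampling (TS) in a deterministic episodic Markov decision process (MDP), with one multi-output GP for rewards and transitions. In their maze experiment, removing the output correlations increases the regret considerably. Their theory involves these correlations only through the information gain, which for their coregionalized kernel changes by at most a factor equal to the number of outputs. Prediction does not distinguish the two options either. With exact observations and a shared scalar kernel, both give the same posterior for every individual output.

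In this work, we determine the regret exponent of TS when each output is sampled from its correct posterior but the outputs are coupled incorrectly. A decision depends on combinations of outputs, such as the reward plus the value of the next state. A wrong coupling can give such a combination too little variance. It can also put variance in directions where the true system has none. Both errors suppress exploration, and we find the rate of each.

### 1.1 Contributions

Let $A$ be the true output covariance and $B$ the one used for sampling. Let $\kappa$ be the least number with $A\preceq\kappa B$, and let $\rho=\operatorname{rank}B-\operatorname{rank}A$.

Theorem 2 bounds the Bayesian regret by $\tilde O(K^{1-1/q})$. For smooth kernels and $\rho=0$, we can take $q=\max\{1,\kappa\}$, with finite or continuous actions. Theorem 3 gives a matching lower bound for every pair $A,B\succ0$. It holds for the usual zero-mean RBF and Matérn priors with finitely many actions, and nothing in the problem depends on $K$. In that setting, any nonzero correlation separates independent from joint sampling by a power of $K$.

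For finite actions, known rewards and $\rho>0$, the upper bound also requires $q>\rho(H-1)/2$. Theorem 4 shows that this threshold is sharp. A sampler that is more dispersed than the posterior in every direction can thus have a regret exponent that tends to one as the horizon grows.

The analysis faces two difficulties. First, for the kernels above, the posterior and the sampling law are mutually singular whenever $A\ne B$. Second, the optimal value is a maximum of compositions of GPs, and is neither Gaussian nor convex in the model. Theorem 1 handles both by changing measure only along the few points that certify a high value.

### 1.2 Related work

**RL with TS.** Bayesian regret bounds for posterior sampling use the fact that the sample and the truth have the same conditional law (Osband et al., 2013). This includes the recent bounds of Flynn et al. (2026), for independent GP coordinates with process noise, and of Goo and Hong (2026), for finite MDPs with correlated priors. That identity fails here. We take the model and algorithm from Bayrooti et al. (2025), but use none of their theorems.

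**Inexact sampling.** Phan et al. (2019) show that under-dispersed and over-dispersed approximations can both cause linear regret in bandits, the latter through excessive exploration. Riquelme et al. (2018) observe poor performance of diagonal approximations, and Hamidi and Bayati (2020) construct failures of linear TS under a mismatched model. The sensitivity bounds of Simchowitz et al. (2021) scale with the total variation between priors and are vacuous for singular ones.

The closest lower bound to Theorem 3 is that of Takeno and Iwazaki (2026). They show that exact GP-TS stalls on a two-armed problem with polynomially small probability. We use the same idea of a rare, long stall. Our task is to produce it inside a GP-distributed MDP, in any prescribed output direction and with the exact exponent.

**Multi-output GPs.** The equality of joint and separate predictions is known as autokrigeability (Wackernagel, 2003; Bonilla et al., 2007). Maddox et al. (2021) and Zhou and Vanschoren (2026) discuss the joint uncertainty that coregionalization still provides. We know of no earlier work that quantifies its effect on the regret exponent.

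## 2 Problem formulation

The state space is $\mathbb R^m$. The action set $\mathcal A\subset\mathbb R^{d_A}$ is finite or is the cube $[0,1]^{d_A}$. A *model* is a map $\phi=(\phi_R,\phi_S)$ from state-action pairs to $\mathbb R^d$, $d=m+1$, giving the reward and the next state. The true model is $f$.

Episode $j\le K$ starts from a state in a fixed ball, which may depend on earlier observations. At each step $h\le H$, the agent visits $z_{h,j}=(s_{h,j},a_{h,j})$ and observes $f(z_{h,j})$ exactly. Let $\mathcal F_j$ be the history up to and including the initial state of episode $j$.

Let $J(\phi,\mathbf a)$ be the return of the action sequence $\mathbf a\in\mathcal A^H$ in model $\phi$, and let $V(\phi)=\max_{\mathbf a}J(\phi,\mathbf a)$. Both are computed from the initial state of the current episode, which we suppress. If $\mathbf a_j$ is the sequence played in episode $j$, then
$$\operatorname{Regret}(K)=\sum_{j=1}^K\big(V(f)-J(f,\mathbf a_j)\big).$$

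**Coregionalized Gaussian processes.** We write $f\sim\mathrm{GP}(\mu_0,Ak)$ if $f$ is Gaussian with mean $\mu_0$ and $\operatorname{Cov}(f(z),f(z'))=A\,k(z,z')$, where $A\succeq0$ and $k$ is a scalar kernel. For $\mu_0=0$, this is the linear model of coregionalization used by Bayrooti et al. (2025). Given $\mathcal F_j$, the posterior is $\mathrm{GP}(\mu_j,Ak_j)$, with
$$\mu_j(z)=\mu_0(z)+\mathbf Y^\top\mathbf K^{+}\mathbf k(z),\qquad k_j(z,z')=k(z,z')-\mathbf k(z)^\top\mathbf K^{+}\mathbf k(z').\tag{1}$$
Here $\mathbf K$ and $\mathbf k(z)$ are the kernel matrix and vector of the observed inputs $z_i$, and $\mathbf Y$ has rows $(f-\mu_0)(z_i)^\top$. Neither formula involves $A$.

**Notation.** For a non-integer $r>1$, define the weighted Hölder norm
$$\|\phi\|=\sup_{R\ge1}R^{-1}\|\phi\|_{C^r(\mathbb B_R\times\mathcal A)},$$
where $\mathbb B_R$ is the ball of radius $R$. For finite $\mathcal A$, derivatives are taken in the state only. We put $L=\log K$ and take $K$ large. Constants $c,C>0$ may change between occurrences. They may depend on all fixed parameters, including $H$, but not on $K$. The notation $\tilde O$ hides a factor $L^C$.

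## 3 Reinforcement learning with a working output covariance

**Assumption 1.** The true model is $f\sim\mathrm{GP}(\mu_0,Ak)$. Moreover, $\|\mu_0\|<\infty$, and a draw from $\mathrm{GP}(0,k)$ has finite norm almost surely.

**Remark 1.** The condition on $k$ holds for the Matérn-$\nu$ kernel when $r<\nu$, and for the RBF kernel with any $r$. Their paths are locally $C^r$ (Da Costa et al., 2023). Stationarity, Gaussian tails and the Borel–Cantelli lemma then bound the norm on $\mathbb B_R$ by $O(\sqrt{\log R})$.

> **Algorithm 1: RL-GPS($B$)**
>
> For each episode $j=1,\dots,K$:
> 1. Compute $\mu_j$ and $k_j$ from (1).
> 2. Draw $\hat f_j\sim\mathrm{GP}(\mu_j,Bk_j)$ with fresh randomness.
> 3. Compute the optimal state-action values of $\hat f_j$ by backward induction.
> 4. At each step, play an action that maximizes these values at the observed state.

The choice $B=A$ is RL-GPS with the exact posterior. The choice $B=\operatorname{diag}(A)$ is exactly TS with a separate GP for each output. We allow any $B\succeq0$ for which
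$$\kappa=\min\{x\ge0:A\preceq xB\}$$
exists, and we set $\rho=\operatorname{rank}B-\operatorname{rank}A$. For $B=\operatorname{diag}(A)$, these are the largest eigenvalue and the nullity of the correlation matrix of the random outputs.

Put $\bar H=H-1$ if the reward entry $B_{RR}$ is zero, so that the reward is known. Otherwise put $\bar H=H$.

## 4 Analysis

We first compare the optimal values of the true and sampled models, and then state the regret bounds. The upper bounds cover two cases:

- **(F)** $\mathcal A$ is finite, and either $\rho=0$ or $r>2$.
- **(C)** $\mathcal A$ is the cube, $\rho=0$, and $r>4(Hd_A)^2+2(m+d_A)$.

### 4.1 Comparing optimal values

For a fixed episode $j$ and a deterministic $M\succeq0$, let $f^M$ denote a draw from $\mathrm{GP}(\mu_j,Mk_j)$ given $\mathcal F_j$. Every such draw agrees with $f$ at the previously observed inputs.

**Lemma 1 (Regularity).**

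(i) For $p\ge1$, we have $(\mathbb E\|f^M\|^p)^{1/p}\le C\sqrt p\,(1+\|M\|_{\rm op}^{1/2})$. The same bound holds for $f^M-\mu_j$ conditionally on $\mathcal F_j$. For bounded $M$, these norms exceed $L/2$ with probability at most $e^{-cL^2}$.

(ii) Let $\|\phi\|\le X$ with $X\ge2$, and start from a state of norm at most $X^{C_0}$. Over at most $H$ steps, all states and returns are bounded by $X^C$, where $C$ depends on $C_0$. So are their derivatives up to order $\lfloor r\rfloor$ in the starting state and, for the cube, in the actions. In particular, the optimal value functions are $X^C$-Lipschitz on that ball of starting states.

**Theorem 1 (Comparison of optimal values).** Under Assumption 1, let $q\ge\max\{1,\kappa\}$. Let $u$ be a random level that is conditionally independent of $(f,\hat f_j)$ given $\mathcal F_j$. For all $t\in[1/K,1]$,
$$\Pr\big(V(f)>u+t\big)\le L^C\,t^{-b}\Big(\Pr\big(V(\hat f_j)>u\big)+\frac1K\Big)^{1/q},$$
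where $b=\rho\bar H/(2q)$ in case (F) and $b=1/4$ in case (C).

One rollout involves only $H$ Gaussian innovations, and the output covariance affects only their common law. For continuous actions, the proof counts local maxima of the return in place of rollouts. Details are in Appendix A.

### 4.2 Performance analysis of RL-GPS($B$)

**Theorem 2 (Upper bound).** Under Assumption 1, let $q\ge\max\{1,\kappa\}$. Suppose that (C) holds, or that (F) holds and $q>\rho\bar H/2+m/r$. Then
$$\mathbb E\operatorname{Regret}(K)=\tilde O\big(K^{1-1/q}\big).$$

The next theorem shows that the dependence on $\kappa$ is exact.

**Theorem 3 (Too little variance).** Let $\mu_0=0$, $A,B\succ0$ and $H\ge m+3$. Let every episode start from the same arbitrary state. Assume one of the following:

(a) $2\le|\mathcal A|<\infty$, and $k$ is an isotropic RBF kernel or Matérn kernel with $\nu>1$;

(b) $\mathcal A=[0,1]$, and $k$ is the control-affine kernel $k_{\rm RBF}(s,s')\,[(1-a)(1-a')+aa']$.

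Then RL-GPS($B$) satisfies
$$\Pr\Big(\operatorname{Regret}(K)\ge Ke^{-2\sqrt{\log K}}\Big)\ge K^{-1/\kappa-o(1)}.$$

Regret is nonnegative and nondecreasing in $K$, so Theorems 2 and 3 combine as follows.

**Corollary 1 (The regret exponent).** In the setting of Theorem 3, with $\nu>m$ in the Matérn case,
$$\lim_{K\to\infty}\frac{\log\mathbb E\operatorname{Regret}(K)}{\log K}=\max\Big\{0,\,1-\frac1\kappa\Big\}.$$
The expected regret is polylogarithmic if and only if $B\succeq A$.

**Remark 2.** A correlation matrix other than the identity has $\kappa>1$. For a scalar state whose correlation with the reward is $\gamma$, independent sampling has exponent $|\gamma|/(1+|\gamma|)$. The mixing matrix in the experiments of Bayrooti et al. (2025), with rows read as outputs, gives $\kappa\approx1.87$ and exponent about $0.46$. Inflating $\operatorname{diag}(A)$ by a factor $\lambda$ gives polylogarithmic regret exactly when $\lambda\ge\kappa$. The choice $\lambda=d$ always suffices and needs no knowledge of the correlations.

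For singular $A$, inflation can fail. Write the state as $(x,y)\in\mathbb R\times\mathbb R^{m-1}$, and let $\mathcal A=\{0,1\}$. Let $A$ and $B$ vanish outside their $y$-blocks $A_0$ and $B_0$, where $A_0$ has nullity $\rho\ge1$ and $B_0\succ0$. With $P$ the orthogonal projection onto $\ker A_0$, set
$$\mu_0(x,y,a)=\big(-(2-a)\tanh(|Py|^2),\ 2x+a,\ 0\big).\tag{2}$$
For example, if $A_0$ is the all-ones matrix, one latent process drives every coordinate of $y$, and the reward asks these coordinates to agree.

**Theorem 4 (Too much rank).** Consider (2) with $H\ge2$ and a kernel as in Theorem 3(a). For every large $K$, there is an initial state in $\mathbb B_2$, used in all episodes, such that RL-GPS($A$) has zero regret while RL-GPS($B$) satisfies
$$\Pr\Big(\operatorname{Regret}(K)\ge c\,K^{1-2/(\rho(H-1))}\Big)\ge c.$$

**Remark 3.** For the RBF kernel, Theorem 2 matches this exponent whenever $\rho(H-1)\ge2\max\{1,\kappa\}$. The mechanism needs a value that is not convex in the model. In a GP bandit, $B\succeq A$ implies $\mathbb EV(\hat f_j)\ge\mathbb EV(f)$ by Jensen's inequality, which is the stochastic optimism of Osband and Van Roy (2017). In (2), the extra variance makes every untried plan look worse than it is.

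### 4.3 Proof of Theorem 2

Let $D=m$ in case (F) and $D=m+d_A$ in case (C). The hypotheses allow us to fix $\theta>D/r$ with $b+\theta/q<1$.

**Step 1: Regret decomposition.** Let $\tilde f_j$ be an independent copy of $\hat f_j$ given $\mathcal F_j$, not used by the algorithm. Define
$$W_j=V(f)-V(\tilde f_j),\qquad X_j=V(\hat f_j)-J(f,\mathbf a_j),\qquad Y_j=V(\hat f_j)-V(\tilde f_j).$$
Then $\mathbb E\operatorname{Regret}(K)=\sum_j\mathbb E[W_j+X_j]$. Let $\mathcal E$ be the event that $f$ and all $\hat f_j,\tilde f_j$ have norm at most $L$. Lemma 1 gives $\Pr(\mathcal E^c)\le K^{-10}$.

**Step 2: Errors along the played trajectory.** Let $w_j$ be the largest value of $|\hat f_j-f|$ or $|\tilde f_j-f|$ at an input of episode $j$. The optimal value functions of any model $\phi$ satisfy
$$V^\phi_h(s_{h,j})\ge\phi_R(z_{h,j})+V^\phi_{h+1}(\phi_S(z_{h,j})),$$
with equality for $\phi=\hat f_j$. On $\mathcal E$, for $\phi\in\{\hat f_j,\tilde f_j\}$, replacing $\phi(z_{h,j})$ by $f(z_{h,j})$ changes the right side by at most $L^Cw_j$. Telescoping over $h$ gives
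$$|X_j|\le L^Cw_j,\qquad V(\tilde f_j)\ge J(f,\mathbf a_j)-L^Cw_j.$$
Hence $\max\{X_j,Y_j\}\le L^Cw_j$ on $\mathcal E$.

**Step 3: Counting episodes.** Let $t\in(0,1]$ and work on $\mathcal E$. If $\max\{X_j,Y_j\}>t$, then some coordinate of $\hat f_j-f$ or $\tilde f_j-f$ has absolute value at least $tL^{-C}$ at an input of episode $j$. This function vanishes at all inputs of earlier episodes. All visited states lie in a ball of radius $L^C$, on which its $C^r$ norm is at most $L^C$. After rescaling, Lemma 2 below allows at most $L^Ct^{-\theta}$ such episodes. Therefore
$$\sum_j\big[\Pr(X_j>t)+\Pr(Y_j>t)\big]\le L^Ct^{-\theta}.\tag{3}$$

**Step 4: Bounding cumulative regret.** For $t\in[2/K,1]$, apply Theorem 1 with level $V(\tilde f_j)+t/2$ and margin $t/2$. Hölder's inequality and (3) give
$$\sum_j\Pr(W_j>t)\le L^Ct^{-b}K^{1-1/q}\Big(1+\sum_j\Pr(Y_j>t/2)\Big)^{1/q}\le L^CK^{1-1/q}\,t^{-b-\theta/q}.$$
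The same bound holds for $X_j$, since $\min\{K,x\}\le K^{1-1/q}x^{1/q}$. For $Z\in\{W_j,X_j\}$,
$$\mathbb EZ\le\frac2K+\int_{2/K}^1\Pr(Z>t)\,dt+L^C\Pr(Z>1)+\mathbb E\big[|Z|\mathbf 1_{\mathcal E^c}\big].$$
The last term is $O(K^{-5})$ by Cauchy–Schwarz and Lemma 1. Summing over $j$ and using $b+\theta/q<1$ completes the proof. ∎

### 4.4 A potential lemma for exact observations

The following count takes the place of the elliptical potential lemma. It bounds an eluder dimension in the sense of Russo and Van Roy (2013), using the determinant method of Bombieri and Pila (1989).

**Lemma 2.** Let $\theta>D/r$, $R\ge1$ and $\tau\in(0,1]$. Let $z_1,\dots,z_n\in\mathbb B_R\times\mathcal A$, and let $g_1,\dots,g_n$ be scalar functions with $C^r$ norm at most one on this set. If $g_i(z_l)=0$ for $l<i$ and $|g_i(z_i)|\ge\tau$, then $n\le CR^m\tau^{-\theta}$.

Lemmas 1 and 2 are proved in Appendix D.

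## 5 Conclusion

Correct posteriors for the individual outputs do not determine the regret of TS, even at the level of its exponent. For nonsingular covariances, the exponent is set by the worst ratio of true to sampled variance, and a constant inflation repairs it. For singular covariances, excess variance can itself prevent exploration, at a rate that worsens with the horizon.

**Limitations.**

- We assume exact observations, exact planning, a posterior with no noise term, and one scalar kernel shared by all outputs.
- The horizon is fixed. Constants and powers of $\log K$ depend on it.
- The regret in Theorem 3 comes from rare, long stalls, so we do not claim that it explains a particular finite experiment.
- Theorem 4 holds with constant probability, but it uses a designed prior mean and an initial state that depends on $K$.
- For continuous actions, our lower bound covers the control-affine kernel. For the isotropic RBF kernel we have only the upper bound.

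## A Proof of Theorem 1

### First step: A local change of measure

A *query* to $\phi$ returns the vector $\phi(z)\in\mathbb R^d$, or one of its partial derivatives, at a chosen input. Consider nonnegative terms that are computed from $\mathcal F_j$, $u$ and $n$ adaptively chosen queries. Call $\Phi(\phi)$ *$n$-local* if it is a sum of such terms, or an integral of them against a fixed measure.

**Lemma 3.** Let $A'\succeq0$ have the same range as $B$. Choose coordinates on this range in which $B=I$ and $A'=\operatorname{diag}(\alpha_i)$. Let $q'>\max\{1,\max_i\alpha_i\}$, and define
$$M=\operatorname{diag}\Big(\frac{(q'-1)\alpha_i}{q'-\alpha_i}\Big),\qquad\Lambda=\prod_i\alpha_i^{-1/(2q')}\Big(\frac{q'-1}{q'-\alpha_i}\Big)^{(1-1/q')/2}.$$
Every $n$-local $\Phi$ satisfies
$$\mathbb E\Phi(f^{A'})\le\Lambda^n\,\big(\mathbb E\Phi(f^B)\big)^{1/q'}\big(\mathbb E\Phi(f^M)\big)^{1-1/q'}.$$

*Proof.* Condition on $\mathcal F_j$ and $u$, and let $\Sigma\in\{A',B,M\}$. Given the earlier answers, the $i$-th answer from $f^\Sigma$ is Gaussian with some mean $m_i$ and covariance $v_i\Sigma$. As in (1), $m_i$ and $v_i$ are functions of the queries and earlier answers that do not involve $\Sigma$. The answers can therefore be generated as $m_i+\sqrt{v_i}\,\xi_i$, with $\xi_i$ i.i.d. $\mathcal N(0,\Sigma)$. Each term of $\Phi$ is then the same function of $(\xi_1,\dots,\xi_n)$ for all three choices of $\Sigma$.

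On the common range, $(A')^{-1}=B^{-1}/q'+(1-1/q')M^{-1}$. The Gaussian densities thus satisfy
$$p_{A'}=\Lambda\,p_B^{1/q'}p_M^{1-1/q'}.$$
Apply Hölder's inequality jointly over the innovations, the index of the term, and the conditioning variables. ∎

We use the lemma with $q'=q+2/L$ and $A'=A+\epsilon^2B$. Here $\epsilon=0$ if $\rho=0$, and $0<\epsilon^2\le1/L$ otherwise. Then $q'-\alpha_i\ge1/L$. Exactly $\rho$ of the $\alpha_i$ equal $\epsilon^2$, and the others are at least $c$. Hence
$$\|M\|_{\rm op}\le CL,\qquad\Lambda\le L^C\epsilon^{-\rho/q},\qquad x^{1/q'}\le e^2x^{1/q}\quad(x\ge1/K),\tag{4}$$
where $\epsilon^{-\rho/q}=1$ if $\rho=0$.

### Second step: Finite action sets

The count $\Phi(\phi)=\sum_{\mathbf a}\mathbf 1\{J(\phi,\mathbf a)>u\}$ is $\bar H$-local, since the last query is unnecessary when the reward is known. It lies between $\mathbf 1\{V(\phi)>u\}$ and $|\mathcal A|^H\mathbf 1\{V(\phi)>u\}$. Lemma 3 and (4) give
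$$\Pr\big(V(f^{A'})>u\big)\le L^C\epsilon^{-\rho\bar H/q}\big(\Pr(V(\hat f_j)>u)+1/K\big)^{1/q}.\tag{5}$$
This proves the theorem if $\rho=0$.

If $\rho>0$, draw $g\sim\mathrm{GP}(0,Bk_j)$ independently given $\mathcal F_j$. Both $f+\epsilon g$ and $f-\epsilon g$ have the conditional law of $f^{A'}$. Suppose $\|f\|,\|g\|\le L$. Since $r>2$, the chain rule bounds the second derivative of $\epsilon\mapsto J(f+\epsilon g,\mathbf a)$ on $[-1,1]$ by $L^{C_1}$ in absolute value, for some $C_1\ge1$. Take $\mathbf a$ optimal for $f$ and average over the two signs. The linear term cancels, so
$$\max_\pm V(f\pm\epsilon g)\ge V(f)-L^{C_1}\epsilon^2.$$
With $\epsilon^2=tL^{-C_1}$, we obtain
$$\Pr(V(f)>u+t)\le2\Pr(V(f^{A'})>u)+2e^{-cL^2}.$$
Substituting (5) proves case (F).

### Third step: Continuous actions

We use an averaged Kac–Rice count (see Azaïs and Wschebor, 2009). Its lower bound is the Alexandrov–Bakelman–Pucci argument, and its upper bound follows the polynomial approximation idea of Yomdin (1983).

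Let $p=Hd_A$, $Q=[-2,3]^p$ and $\eta=t/(2p)$. For $x\in\mathbb R^p$, set
$$F(x)=J\big(\phi,(\sin^2x_i)_{i\le p}\big),\qquad G(x)=x-\nabla F(x)/\eta.$$
Define
$$\Phi(\phi)=\int_Q\mathbf 1\{F(x)>u,\ G(x)\in[0,1]^p\}\,|\det\nabla G(x)|\,dx.$$
The integrand is determined by the derivatives of $\phi$ up to order two at the $H$ inputs of one rollout. So $\Phi$ is $n$-local for a constant $n$. We claim that
$$\mathbf 1\{V(\phi)>u+t\}\le\Phi(\phi)\le(2+\|\phi\|)^C\,t^{-1/4}\,\mathbf 1\{V(\phi)>u\}.\tag{6}$$

For the lower bound, suppose $V(\phi)>u+t$. Given $y\in[0,1]^p$, let $x$ maximize $F(x)-\frac\eta2|x-y|^2$. Then $G(x)=y$. Since $F$ is $\pi$-periodic in each coordinate, $|x-y|_\infty\le\pi/2$, so $x\in Q$. Comparing with a maximizer of $F$ within the same distance of $y$ gives
$$F(x)\ge V(\phi)-\eta p\pi^2/8>u.$$
Thus $G$ maps the domain of integration onto $[0,1]^p$, and the area formula gives $\Phi\ge1$.

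For the upper bound, note that $\Phi=0$ if $V(\phi)\le u$. Let $l=4p^2$. By Lemma 1,
$$\Xi:=1+\|G\|_{C^{l+1}(Q)}\le(2+\|\phi\|)^C/t.$$
Divide $Q$ into at most $C\Xi^{1/4}$ cubes of side at most $\Xi^{-p/l}$. On each cube, the Taylor polynomial $T$ of $G$ of degree $l$ satisfies
$$|G-T|+|\nabla G-\nabla T|\le C\,\Xi^{1-p},\qquad\text{so}\qquad|\det\nabla G-\det\nabla T|\le C.$$
The cube therefore contributes at most $C+\int_{\{|T|\le C\}}|\det\nabla T|$. By Bézout's theorem, $T(x)=y$ has at most $l^p$ nondegenerate solutions. The area formula then bounds the last integral by a constant. This proves (6).

By (6) and Lemma 1, $\mathbb E\Phi(f^M)\le L^Ct^{-1/4}$. Splitting on $\{\|f^B\|\le L\}$, and using Cauchy–Schwarz on the complement, also gives
$$\mathbb E\Phi(f^B)\le L^Ct^{-1/4}\big(\Pr(V(\hat f_j)>u)+1/K\big).$$
Lemma 3 with $A'=A$, together with (4), proves case (C). ∎

## B Proof of Theorem 3

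We show that, with probability $K^{-o(1)}$, the first few episodes reduce the problem to a choice between two plans. One is known exactly. The other is uncertain only through a prescribed combination of the outputs.

We treat case (a) first. Normalize $k(z,z)=1$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on the whole Euclidean input space. Fix $1<r<\min\{\nu,2\}$, with $\nu=\infty$ for the RBF kernel. The following facts are proved in Appendix D.

**Lemma 4.** The space $\mathcal H$ embeds continuously in the bounded $C^r$ functions. It contains every polynomial multiple of a fixed positive function $\omega$. After observations at $z_1,\dots,z_n$, the scalar posterior standard deviation satisfies
$$c_n\prod_i\min\{1,|z-z_i|\}\le\sigma(z)\le C\min_i|z-z_i|.$$

### First step: A reference model

Label the actions $0,\dots,N-1$, and let $s^\circ$ be the initial state. Fix states $x,y$ such that $s^\circ,x,y$ are distinct. Call $s^\circ,x,y,y,\dots$ the *nominal states* at steps $1,2,3,4,\dots$.

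Fix $w\in\mathbb R^m$ and set
$$v=(1,w),\qquad\delta=e^{-\sqrt L},\qquad\beta=\sqrt{2L\,v^\top Bv}.$$
Let $U$ be the shift matrix with $Ue_i=e_{i+1}$ for $i<m$ and $Ue_m=0$. Hermite interpolation by polynomial multiples of $\omega$ gives $f^0\in\mathcal H^d$, of norm $O(1)$, with
$$\begin{aligned}
f^0(s^\circ,a)&=\big(-\mathbf 1\{a\ne0\},\ x+\delta e_1\mathbf 1\{a\ne0\}\big),\\
f^0(x,a)&=\big(-\mathbf 1\{a\ge2\},\ y+\delta e_1\big),\\
f^0(y,a)&=\big(-\mathbf 1\{a\ne0\},\ y\big),\\
\partial_sf^0_S(y,0)&=U,\qquad\nabla_sf^0_R(y,0)=(I-U)^\top w.
\end{aligned}$$
Only the plans $\mathbf 0=(0,\dots,0)$ and $\mathbf b=(0,1,0,\dots,0)$ avoid every nominal reward of $-1$.

### Second step: Data from a script

Consider a script of $N$ episodes that play the constant actions $0,1,\dots,N-1$ in turn. Its $n=NH$ inputs $z_i$ are functions of $f$. They are almost surely distinct, because each new state has a conditional density.

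Let $\psi_1,\dots,\psi_n$ be the Gram–Schmidt orthonormalization of $k(\cdot,z_1),\dots,k(\cdot,z_n)$ in $\mathcal H$. The posterior mean after $i$ observations is $\sum_{l\le i}\xi_l\psi_l$, where the innovations $\xi_l$ are i.i.d. $\mathcal N(0,A)$. Write $\mu$ for the final posterior mean, and put $\xi_i^0=\langle f^0,\psi_i\rangle\in\mathbb R^d$, so that $|\xi_i^0|\le C$. The quantities $z_i$, $\psi_i$ and $\xi_i^0$ depend only on the *state* coordinates of $\xi_1,\dots,\xi_{i-1}$.

Let $\tau=\xi_{1,R}-\xi^0_{1,R}$. Let $E_0$ be the event that $|\tau|\le L\delta$ and that all other coordinates of all $\xi_i-\xi_i^0$ have absolute value at most $\delta^2$. The function
$$\bar f=f^0+\sum_i(\xi_i-\xi_i^0)\psi_i$$
agrees with the data. On $E_0$, its state part is within $O(\delta^2)$ of $f_S^0$, and its reward part is within $\tilde O(\delta)$ of $f^0_R$, in $C^r$. All scripted states are therefore within $O(\delta)$ of nominal. In the first episode,
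$$s_2=:x^\circ=x+O(\delta^2),\qquad s_{3+i}=y+\delta U^ie_1+O(\delta^r)\quad(0\le i\le m).\tag{7}$$
In the second episode, $s_2=x+\delta e_1+O(\delta^2)$.

The unobserved input $z^\circ=(x^\circ,1)$ is thus at distance of order $\delta$ from one observed input, and at least $c$ from the others. By Lemma 4, $\sigma:=\sigma(z^\circ)$ lies in $[c\delta,C\delta]$.

### Third step: Reduction to two plans

On $E_0$, let $\phi$ be any model that agrees with the data and has $\|\phi\|\le L$. Every pair of a nominal state and an action is within $O(\delta)$ of an observed input. By induction on the step, every rollout of $\phi$ has states and rewards within $\tilde O(\delta)$ of nominal. So only $\mathbf 0$ and $\mathbf b$ can be optimal for $\phi$.

The function $(\phi-\bar f)(\cdot,0)$ vanishes at the $m+1$ points $s_{3+i}$ in (7). Their differences are
$$s_{3+i}-s_{3+m}=\delta e_{i+1}+O(\delta^r)\qquad(0\le i<m).$$
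Taylor's theorem therefore gives $\partial_s\phi(s,0)=\partial_sf^0(y,0)+\tilde O(\delta^{r-1})$ whenever $|s-y|=\tilde O(\delta)$. In this region, the return of $H-2$ zero actions has gradient
$$\sum_{i=0}^{H-3}(U^\top)^i(I-U^\top)w+\tilde O(\delta^{r-1})=w+\tilde O(\delta^{r-1}),$$
because $U^{H-2}=0$.

Put $\Delta=v^\top\big(\mu(x^\circ,0)-\mu(z^\circ)\big)$. The two plans reach third states that are $\tilde O(\delta)$ apart, and $\tilde O(\delta^r)=o(\sigma)$. Hence, uniformly over such $\phi$,
$$J(\phi,\mathbf b)-J(\phi,\mathbf 0)=v^\top(\phi-\mu)(z^\circ)-\Delta+o(\sigma).\tag{8}$$

### Fourth step: Placing the gap

Fix all innovation coordinates except $\tau$ as in $E_0$. This fixes the inputs and $\sigma$. The gap $\Delta$ is affine in $\tau$, with slope $\psi_1(x^\circ,0)-\psi_1(x^\circ,1)$. This slope lies in $[c,C]$, because $\psi_1=k(\cdot,(s^\circ,0))$ and $k$ decreases strictly with distance.

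At $\tau=0$ we have $\Delta=O(\delta)$. Indeed, $\mu-f^0$ is then $O(1)$-Lipschitz and $O(\delta^2)$ on the data, while $f^0(x,0)=f^0(x,1)$. It follows that
$$\beta+1\le\Delta/\sigma\le\beta+2\tag{9}$$
holds on an interval of values of $\tau$ that has length at least $c\delta$ and lies inside $[-L\delta,L\delta]$.

Let $E_1$ be the event that $E_0$ and (9) hold. Reveal the state innovations in order, then the other reward innovations, and $\tau$ last. Each conditional density is bounded below on the required set. Hence $\Pr(E_1)\ge\delta^C=K^{-o(1)}$.

Let $E_2\subset E_1$ be the event that, in addition, $\|f\|\le L$ and $v^\top(f-\mu)(z^\circ)\ge(\beta+4)\sigma$. Given the data, $v^\top(f-\mu)(z^\circ)$ has law $\mathcal N(0,\sigma^2v^\top Av)$. Thus
$$\Pr(E_2)\ge K^{-v^\top Bv/v^\top Av-o(1)}.\tag{10}$$
On $E_2$, equations (8) and (9) show that every episode that plays $\mathbf 0$ has regret at least $\sigma$.

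### Fifth step: The algorithm follows the script

Condition on $f\in E_2$. We use three standard facts about a centered Gaussian element $Z$ of a separable Banach space (Bogachev, 1998):

- Every centered ball has positive probability.
- Adding an independent centered Gaussian cannot increase that probability (Anderson's inequality).
- If $g$ has Cameron–Martin norm $\|g\|_{\rm CM}$, then $\Pr(|Z-g|\le\epsilon)\ge e^{-\|g\|_{\rm CM}^2/2}\Pr(|Z|\le\epsilon)$.

Suppose the algorithm has followed the script so far, and the next scripted action is $a$. Choose a polynomial multiple $\chi_a$ of $\omega$ that vanishes at every input with another action, and equals $2$ at $(s^\circ,a)$, $(x,a)$ and $(y,a)$.

The model $\bar f^a=\bar f+(\chi_a,0)$ agrees with the data collected so far. Its difference from the current posterior mean vanishes at the observed inputs and has bounded norm in $\mathcal H^d$. Since $B\succ0$, this difference has bounded Cameron–Martin norm for the sampler.

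Fix a ball containing the nominal states in its interior, and a small constant $\epsilon_0$. The centered posterior is an independent summand of the prior. By the three facts, the sample is therefore within $\epsilon_0$ of $\bar f^a$ in $C^1$ on this ball with probability at least $c$.

On that event, every sampled continuation from a scripted state stays within $C\epsilon_0$ of nominal. Each of its rewards is within $C\epsilon_0$ of $f^0_R+\chi_a$ at the nominal state. That value is at least $1$ for action $a$ and at most $0$ for the others. For small $\epsilon_0$, the algorithm therefore plays $a$ at every step. It follows the entire script with probability at least $c$.

### Sixth step: The stall

After the script, the posterior does not change while $\mathbf 0$ is played. On $E_1$ we have $\|\mu\|\le C$. By Lemma 1 and the choice of $\beta$, a fresh sample satisfies
$$\|\hat f\|\le L,\qquad v^\top(\hat f-\mu)(z^\circ)\le\beta\sigma,$$
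except with probability $1/(2K)+e^{-cL^2}$. By (8) and (9), its unique optimal plan is then $\mathbf 0$. The sample agrees with $f$ along this plan, so the algorithm plays it.

By a union bound, all remaining episodes play $\mathbf 0$ with probability at least $1/3$. The regret is then at least $(K-N)\sigma\ge K\delta^2$. Finally, the supremum of $v^\top Av/v^\top Bv$ over $v=(1,w)$ equals $\kappa$. Together with (10), this proves case (a).

### The control-affine kernel

Here every model has the form $\phi(s,a)=(1-a)\phi(s,0)+a\phi(s,1)$, and the two slices have independent RBF priors. Use the same construction with the endpoint actions $0$ and $1$, applying Lemma 4 to each slice. The slope in the fourth step becomes $k_{\rm RBF}(x^\circ,s^\circ)\ge c$.

Both endpoints lead near the same nominal state, so all intermediate actions do too. It remains to check that they are never chosen. If $g_h$ is the state gradient of the return after step $h$, then
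$$\partial J/\partial a_h=(1,g_h)^\top\big(\phi(s_h,1)-\phi(s_h,0)\big).$$
In the fifth step, $g_h$ is bounded. This derivative is thus within $C\epsilon_0$ of the nominal reward difference, and it points toward the scripted endpoint.

In the sixth step, it equals $-1+\tilde O(\delta)$ for $h\ne2$. With those actions set to zero, the derivative in $a_2$ is given by the right side of (8) throughout $[0,1]$, and so it is negative. The algorithm therefore makes the same choices as in case (a). ∎

## C Proof of Theorem 4

Start every episode at $(x,y)=(1,\eta e)$, where $e\in\ker A_0$ is a unit vector and $\eta$ is chosen below. In the true model, and in every sample of RL-GPS($A$), all later states have $Py=0$. The return is $-(2-a_1)\tanh(\eta^2)$. So RL-GPS($A$) always starts with action $1$ and has zero regret, while starting with action $0$ costs $\tanh(\eta^2)$.

Now consider RL-GPS($B$). In the truth and in every sample, $x_h$ is the integer with binary digits $1a_1\cdots a_{h-1}$. Inputs with different action prefixes $(a_1,\dots,a_h)$ are therefore at distance at least one. The true model has at most $2^{H+1}$ reachable inputs. Suppose we roll out a sample and query a new prefix. By Lemma 4, its scalar variance, given the data and the earlier queries, lies in $[c,1]$.

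**The first episode.** Roll out the all-zero plan in the sample, and then query action $1$ at the initial state. Ask that the rollout have $|y_h|^2\le1/(8H)$ for $2\le h\le H$, and that the last query return $|Py|\ge1$.

The kernel matrices involved have bounded entries and determinants at least $c$. The conditional means thus stay bounded along this event, and it has probability at least $c$, uniformly in $\eta$. On it, the all-zero plan has sampled return at least $-1/4-2\eta^2$. Every plan starting with $1$ has sampled return at most $-\tanh1$. For small $\eta$, the algorithm starts with action $0$.

**Later episodes.** Suppose all earlier episodes started with $0$. The new sample gives any previously played plan its true return, $-2\tanh(\eta^2)$. A plan starting with $1$ has sampled return at most
$$-\tanh(\eta^2)-\sum_{h=2}^H\tanh(|Py_h|^2).$$
It can be optimal only if $|Py_h|\le\eta$ for all $2\le h\le H$.

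All prefixes of this plan are new. Given the earlier steps of its rollout, $Py_h$ is Gaussian in a space of dimension $\rho$, with covariance at least $cI$. Each condition therefore has conditional probability at most $C\eta^\rho$. A union bound over plans shows that the episode starts with $1$ with probability at most $C_2\eta^{\rho(H-1)}$.

Choose $\eta$ so that this bound equals $1/(2K)$. With probability at least $c$, all $K$ episodes then start with $0$. The regret is $K\tanh(\eta^2)\ge cK^{1-2/(\rho(H-1))}$. ∎

## D Auxiliary proofs

### D.1 Proof of Lemma 1

The norm is a supremum of countably many linear functionals. By Fernique's theorem, an almost surely finite norm of this kind has Gaussian tails (Bogachev, 1998). A prior draw thus has $L^p$ norm at most $C\sqrt p$.

Since $\mu_j=\mathbb E[f\mid\mathcal F_j]$, Jensen's inequality gives the same bound for $\mu_j$. For fixed observed inputs, $\mathrm{GP}(0,k)$ is the sum of $\mathrm{GP}(0,k_j)$ and an independent centered process. A second application of Jensen's inequality bounds the conditional moments of $f^M-\mu_j$. Markov's inequality with $p=cL^2$ gives the tail bound.

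For (ii), $|s_{h+1}|\le X\max\{1,|s_h|\}$, and the derivatives of $\phi$ on $\mathbb B_R$ are at most $RX$. Apply the chain rule at most $H$ times. A maximum of uniformly Lipschitz functions has the same Lipschitz bound. ∎

### D.2 Proof of Lemma 2

Let $N$ be the dimension of the polynomials of degree at most $\lfloor r\rfloor$ in $D$ variables. Since $\theta>D/r$, there is an integer $n_1>N$ with $\theta r(n_1-N)\ge Dn_1$. Cover the domain by $CR^m\ell^{-D}$ convex cells of diameter at most $\ell=c\tau^{\theta/D}$. For finite $\mathcal A$, cover each action separately.

Suppose one cell contains $n_1$ of the points. The corresponding matrix $(g_i(z_l))$ is triangular, so its determinant has absolute value at least $\tau^{n_1}$. By Taylor's theorem, the matrix is entrywise within $C\ell^r$ of one of rank at most $N$. Hence $n_1-N$ of its singular values are at most $C\ell^r$, and the others are at most $C$. This gives
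$$\tau^{n_1}\le C\ell^{r(n_1-N)},$$
which is false when the constant in $\ell$ is small. Every cell therefore contains fewer than $n_1$ points. ∎

### D.3 Proof of Lemma 4

Let $\ell$ be the length scale of $k$, and put $\omega(z)=e^{-|z|^2/(2\ell^2)}$. For the RBF kernel, the functions $z^\alpha\omega(z)$ form an orthogonal basis of $\mathcal H$ (Steinwart et al., 2006), and $\mathcal H$ embeds in every Sobolev space. For the Matérn kernel, $\mathcal H$ is the Sobolev space of order $\nu+(m+d_A)/2$, which contains all Schwartz functions. Sobolev embedding gives the $C^r$ bound in both cases.

The posterior standard deviation is
$$\sigma(z)=\sup\{g(z):\|g\|_{\mathcal H}\le1,\ g(z_i)=0\text{ for all }i\}.$$
These functions are uniformly Lipschitz, which gives the upper bound. For the lower bound, translate so that $z=0$, assume all $z_i\ne0$, and take
$$g(z')=\omega(z')\prod_i\min\{1,|z_i|\}\Big(1-\frac{\langle z',z_i\rangle}{|z_i|^2}\Big).$$
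The polynomial has degree $n$ and coefficients bounded in terms of $n$, so $\|g\|_{\mathcal H}\le1/c_n$. The function $g$ vanishes at every $z_i$, and $g(0)=\prod_i\min\{1,|z_i|\}$. ∎
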